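# The Worst Case of ω-Division in the Trapezoidal Algorithm for Sums of Linear Ratios

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst-case number of branching operations in Kuno's trapezoidal algorithm for maximizing a sum of $p$ linear ratios within a tolerance $\epsilon$. Let $p\ge2$ be fixed, let the initial interval of each ratio have length at most one, and let the initial bounds on each sum of numerator and denominator differ by at most a fixed factor $\kappa\ge2$. In whatever order the subproblems are selected, the worst case is $\Theta(\epsilon^{-(p-1)})$ for bisection and $\Theta(\epsilon^{-(p-1)}\log(1/\epsilon))$ for ω-division. The latter is attained on instances, depending on $\epsilon$, that midpoint bisection finishes with at most two branchings. For each $p$ we also give a single instance on which ω-division needs $\Omega(\epsilon^{-(p-1)/2})$ branchings, while bisection with the best bound rule needs $O(\log(1/\epsilon))$.

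**Key words:** Global optimization, sum of linear ratios, branch-and-bound algorithm, ω-division, bisection, worst-case complexity.

## 1. Introduction

A rectangular branch-and-bound algorithm must decide where to divide a box. Bisection cuts a longest side in a fixed proportion. The rule called ω-division, whose rectangular form goes back to Falk and Soland [8], cuts through the solution of the relaxed problem, in the coordinate with the largest error. It is usually expected to do better, because it uses information that bisection ignores. Work on rules of this kind has concentrated on whether they converge, a question which took many years to settle for conical and simplicial algorithms [13, 14].

For a sum of $p$ linear ratios, one can work in the space of ratio values introduced by Falk and Palocsay [7]. Kuno [11] divides that space by either rule, and overestimates each ratio on a trapezoid in the plane of its denominator and numerator. He established finite termination for a positive tolerance, with no bound on the number of iterations. In his experiments ω-division branched more often than bisection once $p$ exceeded seven, which he reported as unexpected. He later repaired a flaw in the analysis and added a bound-tightening procedure [12]. Related algorithms include [2, 10], and approximation schemes are known for fixed $p$ [4]. To our knowledge, the worst-case order of the trapezoidal algorithm has not been determined for either rule.

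In this paper we determine both orders, for fixed $p\geq 2$ and under the normalization (2.5) below. Bisection needs $\Theta(\epsilon^{-(p-1)})$ branchings, and no division rule has a smaller worst-case order. This is the order one would expect from a grid. In contrast, ω-division needs $\Theta(\epsilon^{-(p-1)}\log(1/\epsilon))$, so it is not worst-case optimal. Moreover, it reaches this worst case on instances that bisection finishes with two branchings. Those instances depend on $\epsilon$, so we also give a fixed instance on which the two rules, with best bound selection, have polynomial and logarithmic cost respectively.

The closest separations we know concern variable selection in integer programming, where natural rules can produce exponentially larger trees than necessary [1, 3, 5]. In our examples the dimension stays fixed, and the loss comes from the position of the cuts as well as the choice of coordinate. Our upper bounds count boxes by volume, as in analyses of the cluster problem [6] and of Lipschitz optimization [9]. We apply this idea near the whole boundary of the set of ratio values, which makes the count independent of the search order.

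Section 2 describes the algorithm. Section 3 proves the upper bounds, and Section 4 the matching lower bounds. Section 5 treats the fixed instance, and Section 6 states the limits of the results.

## 2. The algorithm and its error

Let $X$ be a nonempty polytope, and let $\xi_i,\eta_i$ be affine functions that are positive on $X$. The problem is

$$\text{maximize } \sum_{i=1}^p \eta_i(\mathbf x)/\xi_i(\mathbf x)\quad\text{subject to } \mathbf x\in X, \tag{2.1}$$

and $z^*$ denotes its optimal value. Put $r_i=\eta_i/\xi_i$ and $\sigma_i=\xi_i+\eta_i$. An instance comes with positive numbers such that

$$s_i^1\le r_i\le t_i^1,\qquad u_i\le\sigma_i\le v_i\qquad\text{on } X. \tag{2.2}$$

We call these bounds *exact* if each of them is attained. They are exact in all our examples.

A *node* is a box $\Delta=\prod_i[s_i,t_i]$ in the space of ratio values. On the polytope $X(\Delta)=\{\mathbf x\in X\mid \mathbf r(\mathbf x)\in\Delta\}$, the ratio $r_i$ is overestimated by

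$$\phi_i=\min\Big\{s_i+\frac{(t_i+1)(\eta_i-s_i\xi_i)}{u_i},\ \ t_i+\frac{(s_i+1)(\eta_i-t_i\xi_i)}{v_i}\Big\}. \tag{2.3}$$

Let $\bar z(\Delta)$ be the maximum of $\sum_i\phi_i$ over $X(\Delta)$, or $-\infty$ if this set is empty. The algorithm of [11] starts with the incumbent value $z^\epsilon=0$ and a list containing the root $\prod_i[s_i^1,t_i^1]$. It repeats the following steps until the list is empty.

*Step 1.* Remove a node $\Delta$ from the list.

*Step 2.* If $\bar z(\Delta)\le z^\epsilon+\epsilon$, discard $\Delta$.

*Step 3 (branching).* Otherwise take a maximizer of $\sum_i\phi_i$, called the *relaxed solution*, with ratio vector $\bar{\mathbf r}$. Replace $z^\epsilon$ by $\max\{z^\epsilon,\sum_i\bar r_i\}$. Cut one side of $\Delta$ and add the two resulting boxes to the list.

Let $e_i=\phi_i-r_i$. The value of $\sum_i e_i$ at the relaxed solution is the *error* $e(\Delta)$ of the node. *Bisection of ratio* $\lambda\in(0,1)$ cuts a longest side at $(1-\lambda)s_i+\lambda t_i$. The *ω-division* rule chooses an index with largest $e_i$ at the relaxed solution and cuts at $\bar r_i$.

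The *selection rule* in Step 1 is arbitrary unless we specify the *best bound* rule, which takes a node with largest $\bar z$. Ties may be broken arbitrarily throughout. Since $z^\epsilon\le z^*$, a node with $\bar z(\Delta)>z^*+\epsilon$ is branched whenever it is selected.

Substituting $\xi_i=\sigma_i/(r_i+1)$ in (2.3) and dropping the index gives

$$e=\min\Big\{(r-s)\Big[\frac{(t+1)\sigma}{(r+1)u}-1\Big],\ \ (t-r)\Big[1-\frac{(s+1)\sigma}{(r+1)v}\Big]\Big\}. \tag{2.4}$$

A worst-case bound for an absolute tolerance requires a normalization. Let $\mathcal C(p,\kappa)$ be the class of instances with $p$ ratios, of any dimension, such that

$$t_i^1-s_i^1\le1,\qquad v_i\le\kappa u_i,\qquad i=1,\dots,p. \tag{2.5}$$

**Lemma 2.1.** *The following hold at every point of $X(\Delta)$.*

(a) *We have $r_i\le\phi_i\le t_i$, and $\phi_i=t_i$ only if $r_i=t_i$.*

(b) *The value $\phi_i$ does not increase when $\Delta$ is replaced by a smaller box containing $\mathbf r$.*

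(c) *In the class $\mathcal C(p,\kappa)$, we have $e_i\le2\kappa\min\{r_i-s_i,\ t_i-r_i\}$.*

*Proof:* The four factors in (2.4) are nonnegative, and none increases when $s$ increases or $t$ decreases. The second bracket is less than one. Under (2.5), the first is at most $2\kappa$. ■

Call a branched node *essential* if $e(\Delta)>\epsilon$. After an inessential node is branched, we have $z^\epsilon\ge\bar z(\Delta)-\epsilon$, so both of its children will be discarded by Lemma 2.1(b). Hence every branched node other than the root has an essential parent.

If there are $E\geq1$ essential nodes, they and their children form a binary tree with $E+1$ leaves. We call it the *essential tree*. The number of branchings is at most $2E+1$, so for an upper bound it suffices to count these leaves.

## 3. Upper bounds

### THE BOUNDARY OF THE IMAGE

Consider an instance in $\mathcal C(p,\kappa)$. Its image $Y=\{\mathbf r(\mathbf x)\mid\mathbf x\in X\}$ lies in the unit cube $Q=\prod_i[s_i^1,s_i^1+1]$. Let $B_\delta$ be the set of points of $Q$ that are within $\ell_\infty$-distance $\delta$ both of a point of $Y$ and of a point of $\mathbb R^p\setminus Y$. Although $Y$ need not be convex, this set is thin.

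**Lemma 3.1.** *The volume of $B_\delta$ is at most $2^{p+1}p\,\delta$.*

*Proof:* For $\boldsymbol\pi\in\{-1,1\}^p$, let $Y_\pi$ be the set of all $\mathbf r$ for which some $\mathbf r'\in Y$ satisfies $\pi_ir_i\le\pi_ir_i'$ for every $i$. We claim that $Y=\bigcap_\pi Y_\pi$.

One inclusion is clear. If $\mathbf r\notin Y$, the polytope $\{(\eta_i(\mathbf x)-r_i\xi_i(\mathbf x))_{i=1}^p\mid\mathbf x\in X\}$ misses the origin. Hence some vector $\mathbf c$ satisfies $\sum_ic_i(\eta_i-r_i\xi_i)<0$ on $X$. If the signs are chosen so that $\pi_ic_i\ge0$ for all $i$, then $\mathbf r\notin Y_\pi$. This proves the claim.

Consequently, each $\mathbf r\in B_\delta$ has a sign vector such that $\mathbf r-\delta\boldsymbol\pi\in Y_\pi$ and $\mathbf r+\delta\boldsymbol\pi\notin Y_\pi$. A line $\{\mathbf r^0+\ell\boldsymbol\pi\mid\ell\in\mathbb R\}$ meets $Y_\pi$ in a half-line, so these conditions confine $\ell$ to an interval of length $2\delta$. The cube $Q$ is covered by such lines with $\mathbf r^0$ in one of $p$ facets. Each sign vector therefore contributes a volume of at most $2p\delta$. ■

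**Lemma 3.2.** *If $e(\Delta)>0$, some point outside $Y$ is within $\ell_1$-distance $2e(\Delta)$ of $\bar{\mathbf r}$.*

*Proof:* The upper corner $\mathbf t$ of $\Delta$ is not in $Y$. Otherwise $\bar z(\Delta)=\sum_it_i$, and Lemma 2.1(a) would give $\bar{\mathbf r}=\mathbf t$ and $e(\Delta)=0$. If $\|\mathbf t-\bar{\mathbf r}\|_1\le2e(\Delta)$, we take $\mathbf t$. If not, we take the point at distance $2e(\Delta)$ from $\bar{\mathbf r}$ on the segment towards $\mathbf t$. It lies in $\Delta$ and its coordinate sum exceeds $\bar z(\Delta)$, so it is not in $Y$. ■

### COUNTING THE LEAVES

**Theorem 3.3.** *Fix $p\ge2$, $\kappa\geq1$ and $\lambda\in(0,1)$, and let $0<\epsilon\le1/2$. On every instance in $\mathcal C(p,\kappa)$ and with every selection rule, bisection of ratio $\lambda$ makes $O(\epsilon^{-(p-1)})$ branchings, and ω-division makes $O(\epsilon^{-(p-1)}\log(1/\epsilon))$ branchings.*

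*Proof:* We count the leaves of the essential tree of any finite initial part of the run. For this purpose, enlarge the root to $Q$ and keep all cuts in place. The enlarged leaves have disjoint interiors. Each of their sides either has length one or contains the piece produced by the latest cut in that coordinate.

Consider ω-division, and put $c=1/(2\kappa p)$. The chosen index has $e_i\ge e(\Delta)/p$. By Lemma 2.1(c), both pieces of the cut side have length at least $c\,e(\Delta)$. In particular, all sides of all enlarged leaves have length at least $c\epsilon$.

Take a leaf whose parent has error in $(\delta/2,\delta]$. The leaf contains the parent's point $\bar{\mathbf r}$. It therefore contains a box through $\bar{\mathbf r}$ with one side of length $c\delta/2$ and the others of length $c\epsilon$. By Lemma 3.2, this box lies in $B_{3\delta}$. By Lemma 3.1, the number of such leaves is at most

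$$\frac{2^{p+1}p\cdot3\delta}{(c\delta/2)(c\epsilon)^{p-1}}=12p\,(4\kappa p)^p\,\epsilon^{-(p-1)}.$$

The errors lie in $(\epsilon,p]$, which is covered by $\lceil\log_2(p/\epsilon)\rceil$ such ranges.

Now consider bisection, and put $\lambda_0=\min\{\lambda,1-\lambda\}$. Take a leaf whose parent $\Delta$ has a longest side of length $W\in(\delta/2,\delta]$. Then $\epsilon<e(\Delta)\le pW$. The longest side does not grow along a path, so every side of the enlarged leaf has length at least $\lambda_0W$. The leaf thus contains a cube of side $\lambda_0\delta/2$ that meets $\Delta$. By Lemma 3.2, this cube lies in $B_{(2p+2)\delta}$. There are therefore $O(\delta^{-(p-1)})$ such leaves. Summing over the powers of two $\delta>\epsilon/p$ completes the proof. ■

## 4. Lower bounds

### A LIMITING FORM OF THE OVERESTIMATOR

In this section each ratio is specified by two affine functions $x$ and $\sigma$ with $0\le x\le\sigma$ and $1\le\sigma\le2$. Given a large number $S\geq 3$, we set

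$$\xi=\frac{S\sigma-x}{S(S-1)},\qquad\eta=\sigma-\xi,\qquad u=1,\quad v=2. \tag{4.1}$$

With $\rho=x/\sigma$, the ratio is $S-2+H(\rho)$, where $H(\rho)=(S-1)\rho/(S-\rho)$. The function $H$ is an increasing bijection of $[0,1]$, and $0\le\rho-H(\rho)\le1/S$. From now on we subtract the constant $S-2$ from each ratio and its overestimator. We describe a side of a node by the corresponding interval $[a,b]$ of $\rho$.

For such a side we have $s+1=S(S-1)/(S-a)$ and $\eta-s\xi=(x-a\sigma)/(S-a)$, and likewise for $t$ and $b$. Hence (2.3) becomes

$$\phi=H(a)+k(\psi-a),\qquad k=\frac{S(S-1)}{(S-a)(S-b)}, \tag{4.2}$$

where $k$ is the slope of the chord of $H$ on $[a,b]$, and

$$\begin{aligned}\psi&=\min\{a+x-a\sigma,\ \ b+(x-b\sigma)/2\}\\&=\rho+\min\{(\sigma-1)(\rho-a),\ \ (1-\sigma/2)(b-\rho)\}.\end{aligned} \tag{4.3}$$

This is the upper bound on $\rho$ that McCormick's inequalities [15] give for $x=\rho\sigma$. We call the maximization of $\Psi=\sum_i\psi_i$ over $X(\Delta)$ the *limit problem*, and $\psi_i-\rho_i$ the *limit errors*. They do not depend on $S$. Since $\psi\in[a,b]$, we have

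$$\rho-1/S\le r\le\rho,\qquad \psi-1/S\le\phi\le\psi. \tag{4.4}$$

**Proposition 4.1.** *Fix $p\ge2$. For every small $\epsilon>0$, there is an instance in $\mathcal C(p,2)$ with exact bounds on which every division rule needs $\Omega(\epsilon^{-(p-1)})$ branchings.*

*Proof:* Let all $\sigma_i$ equal one variable $\sigma\in[1,2]$, let $x_i\ge0$ and $\sum_ix_i=\sigma$, and take $S\ge p/\epsilon$. Then $\boldsymbol\rho$ ranges over the standard simplex, and $z^*\le1$. Suppose that a discarded node contains two points $\boldsymbol\rho,\boldsymbol\rho'$ of the simplex. At their midpoint, with $\sigma=3/2$, (4.3) gives $\Psi\ge1+\|\boldsymbol\rho-\boldsymbol\rho'\|_1/8$. Since $\bar z\le1+\epsilon$, (4.4) yields $\|\boldsymbol\rho-\boldsymbol\rho'\|_1\le16\epsilon$. At termination the discarded nodes cover the simplex, which has dimension $p-1$. ■

### THE INSTANCE

We now construct the worst case of ω-division. The first $p-1$ ratios will be cut into thin slabs, one ratio after another. In each product of slabs, the last ratio will then be cut logarithmically many times. The bound stays high because the *upper* end of the last interval is never moved along these paths. Bisection moves it with its first cut.

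Fix $p\ge2$, and let $\epsilon$ be sufficiently small in terms of $p$. Put

$$q=p-1,\quad h=\tfrac9{10},\quad\alpha=1024\epsilon,\quad C=(1-\epsilon)qh+\tfrac16,\quad Z=qh+\tfrac16,$$

$$\beta_l=\frac{2-l/p}{128}\quad(l=1,\dots,q),\qquad\beta_p=\frac1{256}.$$

The variables are $x_l,\tau_l$ for $l\le q$, together with $y$, $\tau$ and $w_1,\dots,w_p$. All are nonnegative. Writing $T=\sum_{l\le q}\tau_l$, we define $X$ by

$$\left.\begin{aligned}&x_l\le h(1+\tau_l),\qquad w_l\le\tau_l\le1\qquad(l\le q),\\&\tau\le\tfrac12,\qquad\tau\le y\le1,\qquad \sum_{i=1}^pw_i\le\alpha,\qquad\frac T4\le\tau\le\frac T4+\frac{w_p}\alpha,\end{aligned}\right\} \tag{4.5}$$

$$(1-\epsilon)\sum_{l\le q}x_l+y-C\ \le\ \min\Big\{\sum_{i=1}^p\beta_iw_i+\epsilon\tau,\ \ \frac\tau8,\ \ \frac{1/5-y}{20}\Big\}. \tag{4.6}$$

The ratios are given by (4.1), with

$$\sigma_l=1+\tau_l\quad(l\le q),\qquad\sigma_p=2-2\tau,\qquad x_p=2(y-\tau).$$

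The root has sides $[0,h]$ for $l\le q$, and $[0,1]$ for the last ratio. The instance belongs to $\mathcal C(p,2)$. Its bounds are exact, as shown by the origin and the following four kinds of feasible points, in which all unlisted variables vanish:

$$(x_l=h),\qquad(y=1),\qquad(\tau_l=1,\ \tau=y=\tfrac14),\qquad(w_p=\alpha,\ \tau=y=\tfrac12).$$

For the last ratio, with side $[a,b]$, we have

$$y-\rho_p=\frac{\tau(1-y)}{1-\tau},\qquad\psi_p=\min\{2y-a-2(1-a)\tau,\ \ y-(1-b)\tau\}. \tag{4.7}$$

For $l\le q$ we have $\rho_l\le\psi_l\le\min\{x_l,h\}\le(1-\epsilon)x_l+\epsilon h$. Thus (4.6) gives, at every node,

$$\sum_{l\le q}\psi_l+y\le Z+\min\Big\{\frac\tau8,\ \frac{1/5-y}{20}\Big\}. \tag{4.8}$$

If $y\ge1/5$, the minimum is nonpositive. If $y<1/5$, then $y-\rho_p\ge4\tau/5$. In both cases $\sum_i\rho_i\le Z$, and hence

$$z^*\le Z. \tag{4.9}$$

We need one more inequality. Let the $l$th side be $[a_l,b_l]$, where $l\le q$, and put $m_l=2a_l\tau_l+b_l(1-\tau_l)$. By (4.3), $\psi_l=x_l-a_l\tau_l-\frac12\max\{x_l-m_l,0\}$. For $0<\gamma\le\epsilon$ it follows that

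$$\psi_l-(1-\gamma)x_l\le\gamma b_l-c_l\tau_l,\qquad c_l=\gamma b_l+(1-2\gamma)a_l, \tag{4.10}$$

with equality if and only if $x_l=m_l$.

### SOLUTION OF THE LIMIT PROBLEMS

Let

$$N=\Big\lfloor\frac1{200q\alpha}\Big\rfloor,\qquad h_n=h\Big(\frac{1-\alpha}{1+\alpha}\Big)^n .$$

Then $h-h_N\le2\alpha N\le1/(100q)$, so $h_N\geq0.89$. The intervals $[h_{n+1},h_n]$ with $0\le n<N$ are called *slabs*.

For $j\le q$, a node is of *type $j$* if its first $j-1$ sides are slabs, its $j$th side is $[0,h_n]$ for some $n<N$, and its other sides are those of the root.

**Lemma 4.2.** *At a node of type $j\le q$, the limit problem has value at least $Z+3\epsilon$. Its unique solution has $\rho_j=h_{n+1}$. The $j$th limit error there is $\alpha h_{n+1}$, the last is at most $\alpha/4$, and the others are zero.*

*Proof:* Use $\psi_p\le y$, the first term of (4.6), and (4.10) with $\gamma=\epsilon$. Together with $\tau\le T/4+w_p/\alpha$, they give

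$$\Psi\le C+\epsilon\sum_{l\le q}b_l+\sum_{l\le q}\big[\beta_lw_l-(c_l-\epsilon/4)\tau_l\big]+(\beta_p+\epsilon/\alpha)w_p.$$

Here $c_l\ge1/2$ for $l<j$, and $\epsilon/2\le c_l\le\epsilon$ for $l\ge j$. The right side is strictly decreasing in each $\tau_l$, so we may replace $\tau_l$ by $w_l$. The resulting coefficient of $w_l$ is negative for $l<j$, and lies in $[\beta_l-\epsilon,\beta_l]$ for $j\le l\le q$. The coefficient of $w_p$ is $5/1024$. For $\epsilon<1/(128p)$, the coefficient of $w_j$ is positive and strictly the largest.

The upper bound obtained from $\sum_iw_i\le\alpha$ can therefore be attained only if

$$w_j=\tau_j=\alpha,\quad \tau=\alpha/4,\quad x_j=h_n(1-\alpha),\quad x_l=b_l\ \ (l\ne j),$$

all other $w_i$ and $\tau_l$ vanish, and

$$y=\tfrac16+(1-\epsilon)\Big(qh-\sum_{l\le q}x_l\Big)+\beta_j\alpha+\epsilon\tau .$$

We check that this point is feasible and attains the bound. It has $\rho_j=h_{n+1}$ and $h_N\le x_l\le h$ for every $l\le q$, so $1/6\le y\le0.18$ for small $\epsilon$. The first term of the minimum in (4.6) is at most $\alpha/32=\tau/8$, while the third is at least $1/1000$. So the first term is the least, and the point lies in $X(\Delta)$. Since $2\tau\le y$, we have $\psi_p=y$. Thus all the inequalities used are equalities, and

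$$\Psi=Z-\epsilon\Big(qh-\sum_{l\le q}x_l\Big)+\beta_j\alpha+\epsilon\tau\ge Z+3\epsilon .$$

The limit errors follow from (4.3) and (4.7). ■

Now suppose that the first $q$ sides are slabs, and put

$$y^\circ=C-(1-\epsilon)\sum_{l\le q}b_l\in\big[\tfrac16,\ \tfrac16+\tfrac1{100}\big].$$

The node is of *type $p$* if its last side is $[a,1]$, where $a\ge0$ and $y^\circ-a\ge4\alpha$.

**Lemma 4.3.** *At a node of type $p$, the limit problem has value at least $Z+3\epsilon$. At its unique solution, the last limit error is positive, the others are zero, and $y^\circ-\rho_p\ge(y^\circ-a)/3$.*

*Proof:* Put $\theta=\epsilon/(2(1-a)-\epsilon)$. Then $0<\theta<\epsilon$ and $2\theta(1-a)=(1+\theta)\epsilon$. Averaging the two terms of $\psi_p$ in (4.7) with weights $\theta$ and $1-\theta$ gives

$$\psi_p\le(1+\theta)(y-\epsilon\tau)-\theta a,$$

with equality if and only if $2(1-a)\tau=y-a$. Define $\gamma\in(0,\epsilon)$ by $1-\gamma=(1+\theta)(1-\epsilon)$. The first term of (4.6) and inequality (4.10) now give

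$$\Psi\le(1+\theta)\Big(C+\sum_{i=1}^p\beta_iw_i\Big)-\theta a+\sum_{l\le q}(\gamma b_l-c_l\tau_l).$$

For $l\le q$ we have $c_l\ge1/2>(1+\theta)\beta_l$ and $w_l\le\tau_l$. The right side is therefore largest exactly when $w_p=\alpha$ and all $\tau_l$ vanish. For $\Psi$ to attain that value, we also need $x_l=b_l$ for $l\le q$, and

$$y=y^\circ+4\epsilon+\epsilon\tau,\qquad2(1-a)\tau=y-a .$$

With $D=y^\circ-a$, these equations give $\tau=(D+4\epsilon)/(2(1-a)-\epsilon)$. For small $\epsilon$ we thus have $2\alpha\le\tau\le1/8$ and $\tau\le y\le0.18$. The first term in (4.6) is $4\epsilon+\epsilon\tau$, which is again the least. So the point belongs to $X$. By (4.7),

$$y-\rho_p=(y-a)\,\frac{1-y}{2-a-y}\in\Big[\frac25(y-a),\ \frac12(y-a)\Big].$$

Hence the point belongs to $X(\Delta)$ and attains the bound. Its value is

$$Z-\epsilon\Big(qh-\sum_{l\le q}b_l\Big)+4\epsilon+\epsilon\tau\ge Z+3\epsilon.$$

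Its last limit error is $y-\rho_p>0$, and the others vanish because $\sigma_l=1$. Finally, $y^\circ-\rho_p\ge2D/5-5\epsilon\ge D/3$, since $D\ge4\alpha$. ■

### COMPARISON OF THE TWO RULES

**Theorem 4.4.** *Fix $p\ge2$. For every sufficiently small $\epsilon>0$, there is an instance in $\mathcal C(p,2)$ with exact bounds, $3p$ variables and $O(p)$ linear inequalities, on which the following hold for every selection rule.*

(a) *The ω-division rule makes $\Omega(\epsilon^{-(p-1)}\log(1/\epsilon))$ branchings.*

(b) *Bisection of any ratio $\lambda\in[1/4,3/4]$ makes at most two branchings.*

*Proof:* We use the instance (4.5), (4.6), with $S$ sufficiently large.

(a) First apply ω-division to the limit problems, using the limit errors. The root is of type 1. By Lemma 4.2, a node of type $j\le q$ is cut in coordinate $j$ at $h_{n+1}$. Its upper child is of type $j+1$, and its lower child is of type $j$ if $n+1<N$. Each of the $N^q$ products of slabs therefore occurs with last side $[0,1]$.

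Starting from such a node, follow the upper children. Initially $y^\circ-a\ge1/6$. By Lemma 4.3, each cut leaves at least a third of this difference. So the first $L=\lfloor\log_3(1/(24\alpha))\rfloor$ nodes on the path are of type $p$. Let $\mathcal F$ be the finite family consisting of these $N^qL$ nodes and their ancestors.

We now return to the actual algorithm. At a node of $\mathcal F$, introduce variables $\zeta_i$ with $0\le\zeta_i\le\psi_i$. The limit problem maximizes $\sum_i\zeta_i$ over a polytope that does not depend on $S$. By (4.2), the actual relaxation maximizes $\sum_ik_i\zeta_i$, plus a constant, over the same polytope. Since $k_i\to1$ as $S\to\infty$, the unique optimal vertex of the limit problem is also the unique optimum of the actual relaxation for large $S$. The largest limit error is unique, so by (4.4) the same coordinate is cut, at the same value of $\rho$.

Choose $S>p/\epsilon$ so that this holds throughout $\mathcal F$. By (4.4) and (4.9), each node of $\mathcal F$ has $\bar z>z^*+\epsilon$. The run is finite by Theorem 3.3, so every node put on the list is eventually selected. Hence all nodes of $\mathcal F$ are generated and branched, and there are at least $N^qL=\Omega(\epsilon^{-q}\log(1/\epsilon))$ of them.

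(b) By Lemma 4.2, the limit errors at the root sum to at most $5\alpha/4$. After the root is branched, we therefore have

$$z^\epsilon\ge Z-5\alpha/4-p/S>Z-1/400 .$$

The last side is the unique longest side of the root. It is cut at $\rho_p=H^{-1}(\lambda)$, which lies in $[1/4,4/5]$ when $S\ge20$.

In the upper child, $y\ge\rho_p\ge1/4$. By (4.8) its bound is at most $Z-1/400$, so it is discarded.

In the lower child, (4.7) and (4.8) give $\Psi\le Z+\tau/8-\tau/5=Z-3\tau/40$. This child contains the point with $x_l=h$ for all $l\le q$, $y=1/6$, and all other variables zero. Its bound is thus at least $Z-p/S$, and its relaxed solution has $\tau\le14p/S$. By (4.3), the limit errors there sum to at most $T+\tau\le5\tau$. So the error of the node is at most $71p/S$. For $S\ge71p/\epsilon$, the node is either discarded or inessential, and no third branching occurs. ■

Theorem 3.3, Proposition 4.1 and Theorem 4.4 together determine both orders.

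**Corollary 4.5.** *Fix $p\ge2$, $\kappa\ge2$, $\lambda\in(0,1)$ and any selection rule. As $\epsilon\to0$, the worst-case number of branchings over $\mathcal C(p,\kappa)$ is $\Theta(\epsilon^{-(p-1)})$ for bisection of ratio $\lambda$, and $\Theta(\epsilon^{-(p-1)}\log(1/\epsilon))$ for ω-division.*

## 5. An instance independent of the tolerance

The slabs in Section 4 are thin because $\sigma_j$ is close to its lower bound. We now arrange that $\sigma_j$ approaches this bound as the algorithm approaches the optimum.

Let $q=p-1\geq1$, $\nu=1/(10q)$ and $\theta=1/(40q^2)$. Writing $y=\sum_jx_j$, consider

$$\left|\begin{array}{ll}\text{maximize}&\displaystyle z(\mathbf x)=\sum_{j=1}^q\frac{1+(2+\nu)x_j}{1+\nu x_j}+\frac{2/\theta-1-\theta y}{1+\theta y}\\[2mm]\text{subject to}&\mathbf x\in[0,1]^q,\end{array}\right. \tag{5.1}$$

with exact bounds (2.2). Put $R(x)=x/(1+\nu x)$. Up to additive constants, the ratios are $2R(x_j)$ and $-2y/(1+\theta y)$. Therefore

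$$z(\mathbf 0)-z(\mathbf x)=2\sum_j\frac{\nu x_j^2}{1+\nu x_j}-\frac{2\theta y^2}{1+\theta y}\ge(\nu-2\theta q)\|\mathbf x\|_2^2=\frac\nu2\|\mathbf x\|_2^2, \tag{5.2}$$

and the origin is the unique optimum.

We describe the sides of a node by intervals of $x_j$ and $y$. In the formulas for individual overestimators and errors, we omit the additive constants and the common factor 2. Let $V=2+\nu$. On an interval $[a,b]$ of $x_j$, the overestimator is

$$\min\Big\{R(a)+\frac{1+R(b)}{1+\nu a}(x_j-a),\ \ R(b)-\frac{1+R(a)}{V(1+\nu b)}(b-x_j)\Big\}. \tag{5.3}$$

For $a=0$, the two pieces meet at $x_j=b/(1+Vb)$. Define $b_k=1/(1+Vk)$ for $k\geq 0$. On $[0,b_k]$ the breakpoint is then $b_{k+1}$, and the error there is

$$E_k=b_{k+1}\big(R(b_k)+\nu R(b_{k+1})\big).$$

This sequence is strictly decreasing. Since $b_{k+1}\le R(b_k)\le b_k$, we have $b_{k+1}^2\le E_k\le2b_k^2$.

The last ratio has $u_p=v_p$, so its overestimator is its chord. On $y\in[0,d]$ the chord is $-y/(1+\theta d)$, and the error satisfies

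$$\frac{\theta y(d-y)}2\ \le\ \frac{\theta y(d-y)}{(1+\theta y)(1+\theta d)}\ \le\ \frac{\theta d^2}4. \tag{5.4}$$

With this last side, the relaxed objective minus $z^*$ is twice a sum of $q$ terms, the $j$th being (5.3) minus $x_j/(1+\theta d)$. On $[0,b_k]$, the first slope in (5.3) exceeds $1$ and the second is below $1/2$, while $1/2<1/(1+\theta d)\le1$. Hence

$$\text{on }[0,b_k],\text{ the $j$th term is maximal only at }b_{k+1},\text{ where it is at least }b_{k+1}^2. \tag{5.5}$$

**Theorem 5.1.** *Fix $p\ge2$ and $\lambda\in(0,1)$, and consider problem (5.1) as $\epsilon\to0$.*

(a) *With every selection rule, ω-division makes $\Omega(\epsilon^{-(p-1)/2})$ branchings.*

(b) *With the best bound rule, bisection of ratio $\lambda$ makes $O(\log(1/\epsilon))$ branchings.*

*Proof:* (a) We may assume that the run is finite. Let $n$ be the largest integer with $b_{n+3}^2\ge4\epsilon$, so that $n=\Theta(\epsilon^{-1/2})$.

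We first follow the path of nodes containing the origin. We claim that they have sides $[0,b_{k_j}]$ and $[0,d]$, where the indices $k_j$ differ by at most one and $d\ge\sum_jb_{k_j+1}$. This holds at the root. At such a node, (5.5) shows that the relaxed solution is $x_j=b_{k_j+1}$. A cut of one of the first $q$ ratios therefore increases a smallest $k_j$ by one. A cut of the last ratio sets $d=\sum_jb_{k_j+1}$. This proves the claim. After a cut of the last ratio its error is zero, so the next cut is in another ratio.

Call $\min_jk_j$ the *level* of the node. By (5.5), all nodes on this path with level at most $n+2$ have $\bar z>z^*+\epsilon$ and are branched.

Take a node of level $n$ at which one of the first $q$ ratios is cut. There $qb_n/2\le y\le qb_n$, and (5.4) gives $\theta y(d-y)/2\le E_n\le2b_n^2$. Thus $d=O(b_n)$. For small $\epsilon$ this implies $d<q$, so the last ratio has already been cut. Let its latest cut have occurred at level $m-2\le n$. Then

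$$qb_m\le d\le qb_{m-1}\le2qb_m .$$

In particular $b_m=O(b_n)$, so $m=\Omega(\epsilon^{-1/2})$. Also $b_m^2\ge4\epsilon$.

As long as the last side is this interval $[0,d]$, (5.4) bounds its error by $b_m^2/40$. On the other hand, $E_k\ge b_{2m}^2\ge b_m^2/4$ for $k<2m$. The path therefore reaches the node $\Delta^0$ with all $k_j=m$ without another cut of the last ratio. In $\Delta^0$ the constraint $y\le d$ is redundant.

Call a side *active* if it is an interval $[0,b_k]$ of some $x_j$ with $m\le k<2m$. Consider $\Delta^0$, or any descendant that has last side $[0,d]$ and at least one active side. Its relaxation separates into $q$ problems in one variable. An active term contributes at least $b_m^2/4$ by (5.5). Every other term is at least $R(x_j)-x_j\ge-\nu b_m^2$. Hence

$$\bar z-z^*\ge2\big(\tfrac14-\tfrac1{10}\big)b_m^2>\epsilon,$$

and the node is branched. The cut is not in the last ratio, because an active side has a larger error.

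Give an active side $[0,b_k]$ the weight $2m-k+1$, and every other side the weight one. Give a node the product of the weights of its sides. When an active side is cut, it is cut at $b_{k+1}$, and the weights of the two children add up to that of the parent. When an inactive side is cut, both children keep the parent's weight. We have just seen that every node of weight greater than one reached in this way is branched. So there are at least $(m+1)^q=\Omega(\epsilon^{-q/2})$ leaves below $\Delta^0$.

(b) Under the best bound rule, every branched node has $\bar z\ge z^*$. Indeed, if the optimum lies in a node on the list, this follows from the rule. If it lies in a discarded node, then $z^*\le z^\epsilon+\epsilon<\bar z$.

Consider an essential node $\Delta$ with relaxed solution $\mathbf x$ and longest side of length $W$ in the space of ratio values. Its intervals of $x_j$ and $y$ have length $O(W)$. By the first piece of (5.3), the $j$th error is at most

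$$(x_j-a)\big(R(b)+\nu R(x_j)\big)\le2b(b-a).$$

The error of the last chord is $O(W^2)$. Together with (5.2), this gives

$$\frac\nu2\|\mathbf x\|_2^2\le z^*-z(\mathbf x)\le e(\Delta)=O\big(W(\|\mathbf x\|_2+W)\big).$$

Thus $\|\mathbf x\|_2=O(W)$, and the whole box $\Delta$ lies within distance $O(W)$ of $\mathbf r(\mathbf 0)$.

Under bisection, every side of each child of $\Delta$ has length $\Omega(W)$. Comparing volumes, we see that only $O(1)$ leaves of the essential tree have a parent with $W\in(\delta/2,\delta]$. Since $\epsilon/p<W=O(1)$, there are $O(\log(1/\epsilon))$ such ranges. ■

## 6. Concluding remarks

For fixed $p$ and $\kappa\geq2$, Corollary 4.5 turns the termination theorem of [11] into estimates whose orders cannot be improved. Theorem 4.4 shows in addition that restricting attention to instances which bisection solves at once does not lower the worst-case order of ω-division.

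These are worst-case statements, and they do not describe the random instances tested in [11]. The instances of Theorem 4.4 depend on $\epsilon$, and their ratios carry the large additive constant $S-2$. Theorem 5.1 has neither feature, but its exponent is half as large. We do not know whether the logarithmic factor in Corollary 4.5 can occur on one fixed instance. Finally, our results concern the relaxation defined in Section 2; we have not analyzed the additional tightening procedure of [12].
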